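# Statistical Inference for Fuzzy Clustering in High Dimensions: Fuzzifier, Centers, and Memberships under Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy $c$-means degenerates in high dimensions when its fuzzifier $m$ is held fixed, and its memberships usually have no probabilistic meaning. We show that the normalized likelihood for weighted fuzzy $c$-means (WFCM), introduced by Wu, Zhu and Zhang, removes both difficulties for overlapping clusters with isotropic noise. We assume a known, fixed number of affinely independent centers whose distances are fixed multiples of the noise level. The dimension $d$ and the ratio $n/d$ tend to infinity.

For $m=1+2\lambda/d$, the WFCM density approaches a tempered Gaussian mixture in total variation. For integer $\lambda$, this is a particular mixed-membership model in which each observation is a noisy average of $\lambda$ centers, and the fuzzy memberships approach the posterior mean shares of the centers. The case $\lambda=1$ is the spherical Gaussian mixture.

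For data from either density, we prove that the global maximum likelihood estimator, constrained only by an upper bound on $m$, recovers $\lambda$, the centers, the weights, and the memberships. On a Gaussian mixture it therefore selects $\hat m=1+\{2+o_p(1)\}/d$. It estimates the centers at the minimax rate $\sqrt{d/n}$, provided $n=O(d^3)$ in the mixture case. We also obtain closed-form confidence intervals for the membership log-odds of an observation and for center coordinates that carry little signal. In the mixture case, these require $n=o(d^2)$ and $n=o(d^3)$, respectively.

## 1 Introduction

Fuzzy clustering is attractive when groups shade into one another, as cell states and disease subtypes often do. Such data commonly have hundreds or thousands of features, and fuzzy $c$-means (FCM; Bezdek, 1981) behaves badly there. With a conventional fuzzifier such as $m=2$, the centers tend to merge and the memberships become equal (Yu et al., 2004; Winkler et al., 2011). Practitioners respond by lowering $m$ according to empirical rules or by projecting the data. Neither remedy says which $m$ is right, what a membership of $0.7$ means, or how accurate that number is.

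Wu, Zhu and Zhang (2026) turned a weighted FCM (WFCM) loss into a normalized density and proved that its maximum likelihood estimator (MLE) is consistent and asymptotically normal. Their theory fixes the dimension, uses a compact parameter set with separated centers, and keeps $m$ away from one. They treat memberships as geometric scores outside the scope of inference, and they reduce each data set to a few principal components. We show that the same likelihood can answer all three questions in high dimensions, at values of $m$ that their parameter set leaves out.

### 1.1 Our Contributions

All results assume isotropic noise and a known, fixed number of affinely independent centers at a fixed signal-to-noise ratio (Assumption 1). The clusters overlap in this regime, so soft memberships carry information that labels do not.

We first identify a generative model behind fuzzy clustering. With $m=1+2\lambda/d$, the WFCM density is within $O(d^{-1/2})$ in total variation of a tempered Gaussian mixture. For integer $\lambda$, this model averages $\lambda$ latent centers, and the fuzzy memberships approximate posterior means (Proposition 1).

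Our main result is that the likelihood finds this regime by itself. For data from the WFCM density or the tempered mixture, the global MLE is consistent as soon as $d\to\infty$ and $n/d\to\infty$ (Theorem 1). We impose no bounds on the fitted centers, weights, or scale, and no positive lower bound on $m-1$. The sample-size condition is necessary, and the center error is minimax optimal, provided $n=O(d^3)$ under the mixture (Theorem 2). The value $m=1+2/d$ is familiar as a rule of thumb, and its membership formula also arises in scale-free mixture fitting (Winkler et al., 2011; Roizman et al., 2019). Here it is the value that maximum likelihood selects on Gaussian mixtures, balanced or not.

We then extend inference to the memberships. The fitted log-odds of an observation, and the center coordinates that carry little signal, are asymptotically normal (Theorem 3). Their standard errors need only the Gram matrix of the memberships and the fitted scalars. Under the WFCM density, $n/d\to\infty$ suffices. Under the mixture, we also need $n=o(d^2)$ and $n=o(d^3)$, respectively. Theorem 4 shows that a search over a fixed number of parameters reaches a region of strict concavity containing the MLE.

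The main difficulty is global. The loss is of order $d$ per observation, the cluster structure changes it by order one, and the parameter space is not compact. We use the fact that every WFCM log-density, taken relative to a Gaussian, is convex in a few linear coordinates together with $\|x\|^2$. Convexity and normalization give compactness without parameter bounds. A rigidity argument then recovers the parameters from the limiting convex function.

### 1.2 Organization

Section 2 fixes notation, and Section 3 describes the limiting model. Section 4 gives the inference procedures, Section 5 states the theorems, and Section 6 discusses their scope. Proofs and related literature are in the supplementary materials.

## 2 Notation and Preliminaries

Norms are Euclidean, or Frobenius for matrices, unless marked otherwise. Let $\mathcal S_k$ be the open probability simplex, $\varphi$ the standard Gaussian density on $\mathbb R^d$, and $\mathbb P_n$ the sample average. Constants $c,C>0$ do not depend on $n$ or $d$.

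Given centers $V=(v_1,\dots,v_k)$, weights $w\in\mathcal S_k$, a scale $\sigma>0$, and $t=m-1>0$, put $D_j=\|x-v_j\|^2$. The WFCM density is proportional to $\exp[-\sigma^{-2}\{\sum_j(w_jD_j)^{-1/t}\}^{-t}]$. We use the one-to-one reparametrization

$$
a_j=\frac{w_j^{-1/t}}{\sum_l w_l^{-1/t}},\qquad 
\beta=\frac{2}{\sigma^{2}}\Big(\sum_l w_l^{-1/t}\Big)^{-t},\qquad 
\lambda=\frac{d(m-1)}2 .
$$

The density and the memberships become

$$
f_\theta(x)=\frac{e^{-\beta M/2}}{Z(\theta)},\qquad 
M=\Big(\sum_j a_jD_j^{-1/t}\Big)^{-t},\qquad 
u_j(x;\theta)=\frac{a_jD_j^{-1/t}}{\sum_l a_lD_l^{-1/t}} .
\tag{1}
$$

The power mean $M$ is increasing, homogeneous, and concave in $(D_1,\dots,D_k)$. It satisfies

$$
\min_jD_j\le M\le a_l^{-t}D_l\qquad\text{for every } l. \tag{2}
$$

Taking $l$ with $a_l\ge1/k$ gives

$$
Z(\theta)\ge k^{-\lambda}(2\pi/\beta)^{d/2}. \tag{3}
$$

Fix $m_{\max}>1$. The parameter space $\Theta$ consists of all $V\in\mathbb R^{d\times k}$, $a\in\mathcal S_k$, $\beta>0$, and $m\in(1,m_{\max}]$. The MLE $\hat\theta$ maximizes $\ell_n(\theta)=\sum_i\log f_\theta(X_i)$ over $\Theta$.

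We use one result of Wu et al. (2026, Appendix B). When the centers are distinct, $M$ is twice continuously differentiable in the parameters at every $x$, and $Z$ can be differentiated twice under the integral.

## 3 A Mixed-Membership Framework for Weighted Fuzzy $C$-Means

**The tempered mixture.** For centers $\mu=(\mu_1,\dots,\mu_k)$, weights $\alpha\in\mathcal S_k$, a noise level $\tau>0$, and $\lambda_0>0$, define

$$
p(x)\propto\Big\{\sum_j\alpha_je^{-\|x-\mu_j\|^2/(2\lambda_0\tau^2)}\Big\}^{\lambda_0},\qquad
\rho_j(x)=\frac{\alpha_je^{-\|x-\mu_j\|^2/(2\lambda_0\tau^2)}}{\sum_l\alpha_le^{-\|x-\mu_l\|^2/(2\lambda_0\tau^2)}} .
\tag{4}
$$

For $\lambda_0=1$, $p$ is the Gaussian mixture $\sum_j\alpha_j\mathcal N(\mu_j,\tau^2I_d)$, and $\rho$ is its vector of posterior class probabilities. Let $\theta^*$ be the WFCM parameter with $(V,a,\lambda,\beta)=(\mu,\alpha,\lambda_0,\tau^{-2})$.

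**Assumption 1.** The number $k\ge2$, the weights $\alpha$, the value $\lambda_0$, and the ratios $\|\mu_j-\mu_l\|/\tau$ are fixed. The centers are affinely independent. We have $d\to\infty$ and $n/d\to\infty$. The observations are i.i.d. from $f_{\theta^*}$ (*Model W*) or from $p$ (*Model M*).

Only $k$ is supplied to the estimator. Under Model M, the WFCM likelihood is a working likelihood.

**Proposition 1 (Meaning of the fuzzifier and the memberships).** *Under Assumption 1, the following hold.*

*(i) $\int|f_{\theta^*}-p|\le Cd^{-1/2}$, and $\mathbb E\|u(X;\theta^*)-\rho(X)\|^2\le C/d$ under either model.*

*(ii) Let $\lambda_0$ be an integer. Draw labels $\iota_1,\dots,\iota_{\lambda_0}\in\{1,\dots,k\}$ with joint probability proportional to*

$$
\prod_{b}\alpha_{\iota_b}\cdot\exp\Big\{-\frac1{2\lambda_0\tau^2}\sum_b\|\mu_{\iota_b}-\bar\mu\|^2\Big\},\qquad \bar\mu=\frac1{\lambda_0}\sum_b\mu_{\iota_b},
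$$

*and then draw $X\sim\mathcal N(\bar\mu,\tau^2I_d)$. Then $X$ has density $p$. If $\Pi_j$ is the fraction of labels equal to $j$, then $\mathbb E(\Pi_j\mid X)=\rho_j(X)$.*

*(iii) If $\lambda_0$ is not an integer, $p$ is not a location mixture of $\mathcal N(\cdot,\tau^2I_d)$ densities.*

Thus $m=1+2/d$ describes observations that belong to a single cluster, and $m=1+4/d$ also allows hybrids of two. A fuzzifier bounded away from one describes neither, wherever the centers are placed.

**Proposition 2 (Fixed fuzzifiers give flat memberships).** *Under Assumption 1, for fixed $m_{\min}>1$,*

$$
\sup_{\theta\in\Theta:\,m\ge m_{\min}}\ \min_{\bar u\in\mathbb R^k}\ \mathbb P_n\|u(X;\theta)-\bar u\|^2=O_p(1/d).
$$

## 4 Computation and Statistical Inference

**The normalizing constant.** Let $q=k^{-1}\sum_j\mathcal N(v_j,\beta^{-1}I_d)$, a variant of the Gaussian envelope of Wu et al. (2026). By (2) and (3), $f_\theta\le k^{1+\lambda}q$. An importance-sampling estimate of $Z(\theta)$ from $B$ draws of $q$ therefore has relative variance at most $k^{1+\lambda}/B$. For bounded $\lambda$, this does not grow with the dimension.

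**Confidence intervals.** Let $U=(\hat u_{ij})$ be the $n\times k$ matrix of fitted memberships. With $e_j$ denoting a coordinate vector, put

$$
\hat q_{jl}=(e_j-e_l)^\top(U^\top U)^{-1}(e_j-e_l).
$$

The 95% intervals for the log-odds of observation $i$, and for a center contrast in a unit direction $e\in\mathbb R^d$, are

$$
\log\frac{\hat u_{ij}}{\hat u_{il}}\pm1.96\,\frac{\sqrt{d\,\hat q_{jl}}}{\hat\lambda},
\qquad\quad
\langle e,\hat v_j-\hat v_l\rangle\pm1.96\sqrt{\hat q_{jl}/\hat\beta}.
$$

Theorem 3 states when these are valid. Its condition on $e$ covers every feature that has the same value at all true centers. The second interval thus tests whether a feature marks the clusters, using the data that produced them.

## 5 Theory

Fitted labels are always permuted to minimize

$$
\operatorname{dist}(\theta)=\|V-\mu\|/\tau+\|a-\alpha\|+|\lambda-\lambda_0|+\sqrt d\,|\tau^2\beta-1| .
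$$

**Theorem 1 (Global consistency).** *Under Assumption 1, with probability tending to one, the MLE over $\Theta$ exists and is unique up to labels. Every estimator with $\ell_n(\tilde\theta)\ge\sup_\Theta\ell_n-o_p(n)$ satisfies $\operatorname{dist}(\tilde\theta)\to_p0$. In particular,*

$$
\hat m=1+\frac{2\lambda_0+o_p(1)}{d}.
$$

Put $b_d=0$ under Model W and $b_d=1/d$ under Model M.

**Theorem 2 (Rates and optimality).** *(i) Under Assumption 1,*

$$
\|\hat V-\mu\|/\tau+\|\hat a-\alpha\|+|\hat\lambda-\lambda_0|+|\tau^2\hat\beta-1|=O_p\big(\sqrt{d/n}+b_d\big),
$$

$$
\mathbb P_n\|u(X;\hat\theta)-\rho(X)\|^2=O_p(d/n+1/d).
$$

*(ii) In either model, let $\mu$ range over the rigid motions of the configuration in Assumption 1. There is $c>0$ such that, for all large $d$, all $n$, and every estimator $\tilde V$,*

$$
\sup_\mu\ \Pr\Big\{\min_{\text{labelings}}\|\tilde V-\mu\|\ge c\,\tau\min\big(1,\sqrt{d/n}\big)\Big\}\ge\frac12 .
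$$

By equivariance, (i) is uniform over the class in (ii). The MLE is therefore rate optimal under Model W, and under Model M when $n=O(d^3)$. No estimator is uniformly consistent unless $n/d\to\infty$.

**Theorem 3 (Asymptotic normality).** *Let Assumption 1 hold.*

*(i) Under Model M, assume also $n=o(d^3)$. For deterministic unit vectors $e$ with $\max_{j,l}|\langle e,\mu_j-\mu_l\rangle|=O(\tau/\sqrt d)$,*

$$
(\hat\beta\,U^\top U)^{1/2}(\hat V-\mu)^\top e\ \Rightarrow\ \mathcal N(0,I_k).
$$

*(ii) Under Model W, put $u^*=u(\cdot\,;\theta^*)$. Under Model M, put $u^*=\rho$ and assume also $n=o(d^2)$. For each fixed $i$ and $j\ne l$,*

$$
\frac{\hat\lambda}{\sqrt{d\,\hat q_{jl}}}\Big\{\log\frac{\hat u_{ij}}{\hat u_{il}}-\log\frac{u_j^*(X_i)}{u_l^*(X_i)}\Big\}\ \Rightarrow\ \mathcal N(0,1).
$$

The covariance behind (i) is $\tau^2\{n\,\mathbb E_p\rho\rho^\top\}^{-1}$. This is the inverse Fisher information of Model M in a direction orthogonal to the differences of the centers. The working likelihood thus loses no first-order efficiency in those directions.

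**Theorem 4 (Initialization).** *Under Assumption 1, there is $\delta>0$ such that, with probability tending to one, $\ell_n$ is strictly concave in $(V,a,\lambda,\beta)$ on $\{\operatorname{dist}\le\delta\}$ with labels fixed. Let $\tilde\theta$ maximize $\ell_n$, up to $o_p(n)$, with centers restricted to the affine space through the sample mean spanned by the first $k-1$ principal components. Then $\operatorname{dist}(\tilde\theta)\to_p0$.*

The restricted problem has $k^2+1$ free parameters in every dimension. It still uses the full $d$-dimensional likelihood.

## 6 Discussion

Under Assumption 1, the parts of WFCM have direct statistical meanings. The quantity $d(m-1)/2$ is a tempering exponent, and it counts latent parents when it is an integer. The memberships then estimate posterior means. For a Gaussian mixture, the normalized values of $w_j^{-1/(m-1)}$ estimate the cluster proportions, which explains how the weights correct for imbalance.

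The results have limits. They do not cover anisotropic noise, diverging separation, or unknown $k$. For integer $\lambda_0\ge2$, the latent shares follow the particular law in Proposition 1. Theorem 3 gives no intervals for $\lambda_0$ or for directions that carry a constant share of the signal. Finally, the theorems are asymptotic and concern the exact likelihood. We have not assessed finite-sample coverage.

---

# Supplementary Materials

## A Properties of the WFCM Density

**Reduced coordinates.** Both models and the MLE are equivariant under translations, rotations, and dilations. We therefore take $\tau=1$ and regard the $\mu_j$ as fixed points of $\mathbb R^{k-1}\times\{0\}$. Write $x^\perp$ for the component of $x$ orthogonal to this subspace. Both data laws are invariant under orthogonal maps of $x^\perp$.

Put $\epsilon=\sqrt{2/d}$ and $\beta=1+\epsilon\kappa$. From now on $\theta=(V,a,\lambda,\kappa)$, with the Euclidean norm. Dots denote derivatives along a line with unit direction $h=(\dot V,\dot a,\dot\lambda,\dot\kappa)$, where $\sum_j\dot a_j=0$.

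Let $r=3k$. A *frame* is a $d\times r$ matrix $Q$ with orthonormal columns, the first $k-1$ of which are $e_1,\dots,e_{k-1}$. We always choose a frame whose range contains the $v_j$ and $\dot v_j$ under discussion, and we identify these vectors with their coordinates in the frame. Define

$$
R=\|x\|^2,\qquad y=Q^\top x,\qquad s=\frac{R-d}{\sqrt{2d}},\qquad z=(y,s),\qquad N=1+\|z\| .
$$

Then

$$
R=d(1+\epsilon s),\qquad D_j=R-2\eta_j,\qquad \eta_j=\langle y,v_j\rangle-\|v_j\|^2/2 . \tag{5}
$$

Let $\gamma_d$ be the law of $z$ under $\varphi$. It converges weakly to the standard Gaussian law $\gamma$ on $\mathbb R^{r+1}$, and $\limsup_d\int e^{CN}d\gamma_d<\infty$ for every $C$.

With $K=(R-M)/2$, direct substitution gives

$$
G_\theta:=\log\frac{f_\theta}{\varphi}=J-\log\int e^{J}d\gamma_d,\qquad J=\beta K-\kappa s. \tag{6}
$$

The limiting objects are

$$
\Psi=\lambda\log\sum_ja_je^{\eta_j/\lambda},\qquad 
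\rho_j^\theta=\frac{a_je^{\eta_j/\lambda}}{\sum_la_le^{\eta_l/\lambda}},\qquad 
K_1=\Psi-\sum_j\rho_j^\theta\eta_j .
$$

At the true parameter, $\rho^\theta=\rho$, and $\psi:=\log(p/\varphi)$ differs from $\Psi$ by a constant. Hence $\nabla\psi=\sum_j\rho_j\mu_j$. By affine independence, $\rho$ maps $\mathbb R^{k-1}$ onto $\mathcal S_k$, and $\psi$ is strictly convex on $\mathbb R^{k-1}$. Let $\nu$ be the probability measure $e^\psi\gamma$.

We write $O_*(\epsilon^j)$ for a function bounded by $C\epsilon^jN^C$.

**Lemma 1.** *Suppose that $\|v_j\|$, $1/a_j$, $\lambda$, $1/\lambda$, and $|\kappa|$ are bounded by a constant. For large $d$, uniformly in $\theta$, $h$, and $x\notin\{v_1,\dots,v_k\}$,*

$$
|K|+|\dot K|\le CN,\qquad|\ddot K|\le CN^2, \tag{7}
$$

$$
K=\Psi+\epsilon sK_1+O_*(\epsilon^2),\qquad 
(u,\dot K,\ddot K)=(\rho^\theta,\dot\Psi,\ddot\Psi)+O_*(\epsilon). \tag{8}
$$

*Proof.* We have $a_l^{-t}=1+O(1/d)$, $|\eta_j|\le CN$, and $R/d\le CN$. Thus (2) gives $|K|\le CN$, $M/d\le CN$, and $M/D_l\le C$.

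Put $c_j=\log D_j-t\log a_j$ and $L=\log M$, so that $t\log u_j=L-c_j$. Differentiate this identity and use $\sum_j\dot u_j=0$. With $g_j=\dot c_j+\dot t\log u_j$, we obtain

$$
\dot L=\sum_ju_jg_j,\qquad \dot u_j=\frac{u_j(\dot L-g_j)}t,\qquad 
\ddot L=\sum_ju_j\ddot c_j-\frac{\operatorname{Var}_u(g)}t . \tag{9}
$$

Here

$$
\begin{aligned}
\frac d2g_j&=-\frac{d\,\dot\eta_j}{D_j}-\lambda\frac{\dot a_j}{a_j}+\dot\lambda\log\frac{u_j}{a_j},\\
\frac d2\ddot c_j&=\frac{d\,\|\dot v_j\|^2}{D_j}-\frac{2d\,\dot\eta_j^2}{D_j^2}-2\dot\lambda\frac{\dot a_j}{a_j}+\lambda\frac{\dot a_j^2}{a_j^2}.
\end{aligned}
\tag{10}
$$

Also $\dot K=-M\dot L/2$, $\ddot K=-M(\ddot L+\dot L^2)/2$, and $|\dot\eta_j|\le\min(CN,\sqrt{D_j})$. Since $u\log^2u$ is bounded on $(0,1]$,

$$
|\dot K|\le CN,\qquad |\ddot K|\le C\Big(N+d\sum_j\dot\eta_j^2/D_j\Big).
$$

On the *shell* $|\epsilon s|\le1/2$, we have $D_j\ge d/4$. Off the shell, $d\le8s^2$ and $\dot\eta_j^2/D_j\le1$. This proves (7).

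On the shell, $|\eta_j|/R\le C\epsilon$, so

$$
-t^{-1}\log(D_j/R)=(1-\epsilon s)\eta_j/\lambda+O_*(\epsilon^2). \tag{11}
$$

The log-sum-exp function has bounded first and second derivatives. Hence $\log u_j=\log\rho_j^\theta+O_*(\epsilon)$, and

$$
\Lambda:=\log\sum_ja_j(D_j/R)^{-1/t}=\frac1\lambda\Big(\Psi-\epsilon s\sum_j\rho_j^\theta\eta_j\Big)+O_*(\epsilon^2).
$$

Since $t\Lambda$ is bounded on the shell,

$$
K=\tfrac12R(1-e^{-t\Lambda})=\lambda(1+\epsilon s)\Lambda+O_*(\epsilon^2).
$$

This is the stated expansion of $K$.

On the shell, $M/d$ and $d/D_j$ are $1+O_*(\epsilon)$, while $M\dot L^2$ and $d\dot\eta_j^2/D_j^2$ are $O_*(\epsilon^2)$. Formula (9) also computes the derivatives of $-\Psi$, after replacing $(c_j,t,u)$ by $(-\eta_j-\lambda\log a_j,\lambda,\rho^\theta)$. Comparing terms in (10) gives the expansions of $\dot K$ and $\ddot K$.

Off the shell, $1\le2\epsilon N$. Every $O_*(1)$ function is then $O_*(\epsilon^2)$, so (8) follows from (7). ∎

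For distinct centers, these bounds extend to all $x$ by continuity. Lemma 1 and (6) have the following consequence. If $\theta\to(\mu,\alpha,\lambda_0,0)$, then

$$
|G_\theta|\le CN,\qquad G_\theta\to\psi\ \text{ locally uniformly in } z. \tag{12}
$$

The law of $z$ under $f_\theta$ then converges to $\nu$, with all moments.

**Proof of Proposition 1.** At $\theta^*$, the difference $J-\Psi$ is both $O_*(\epsilon)$ and $O(N)$. Thus $|e^J-e^\Psi|\le C\epsilon e^{CN}$. Integrating against $\gamma_d$ and normalizing gives the first bound in (i). The second follows from (8).

For (ii), use

$$
\frac1{\lambda_0}\sum_b\|x-\mu_{\iota_b}\|^2=\|x-\bar\mu\|^2+\frac1{\lambda_0}\sum_b\|\mu_{\iota_b}-\bar\mu\|^2 .
$$

The joint density of the labels and $X$ is therefore proportional to $\prod_b\alpha_{\iota_b}e^{-\|x-\mu_{\iota_b}\|^2/(2\lambda_0)}$. Summing over the labels gives $p$. Given $X=x$, the labels are independent with law $\rho(x)$.

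For (iii), a location mixture would make $e^\psi$ an everywhere finite Laplace transform, and hence entire along every line. Choose $e$ so that $\langle e,\mu_1-\mu_j\rangle=\lambda_0$ for all $j\ge2$. For scalar $\xi$,

$$
e^{\psi(\xi e)}=e^{c_0\xi}(c_1e^\xi+c_2)^{\lambda_0},\qquad c_1,c_2>0.
$$

The logarithmic derivative has residue $\lambda_0$ at each complex zero of $c_1e^\xi+c_2$. For an entire function, this residue must be an integer. ∎

## B Proof for Consistency

Define the reference parameter $\theta_0=(\mu,\alpha,\lambda_0,\kappa_0)$, with $\kappa_0=0$ under Model W and $\kappa_0=\epsilon\,\mathbb E_pK_1$ under Model M. This small shift reduces the bias in Lemma 6.

**Uniform convergence of projections.** Let $\nu_{n,Q}$ be the empirical law of $z$ in the frame $Q$. Put $\mathcal W_n=\sup_QW_2(\nu_{n,Q},\nu)$, where $W_2$ is the quadratic Wasserstein distance. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments (Villani, 2009, Theorem 6.9).

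**Lemma 2.** *Under Assumption 1, $\|\mathbb P_nXX^\top-\mathbb EXX^\top\|_{\rm op}\to_p0$, $\|\mathbb EXX^\top\|_{\rm op}\le C$, and $\mathcal W_n\to_p0$.*

*Proof.* Under either model, the density of $X$ relative to $\varphi$ is at most $e^{CN}$, and so is bounded in $L^2(\varphi)$. Cauchy–Schwarz gives $\mathbb E\exp(\langle X,e\rangle^2/8)\le C$ for all unit $e$. Bernstein's inequality for $\langle X,e\rangle^2$, over a $1/4$-net of the sphere with at most $9^d$ points, proves the matrix claims.

By invariance, the law of $z$ does not depend on $Q$, and it converges to $\nu$ with all moments. The matrix bound, together with Chebyshev's inequality for $\mathbb P_ns^2$, shows that $\mathbb P_n\|z\|^2\to_p\int\|z\|^2d\nu$ uniformly in $Q$.

Let $g$ be bounded and $1$-Lipschitz. The map $Q\mapsto\mathbb P_ng(z)$ has Lipschitz constant at most $\|\mathbb P_nXX^\top\|_{\rm op}^{1/2}$. The frames have a $\delta$-net of size $(C/\delta)^{rd}$. Since $n/d\to\infty$, Hoeffding's inequality on this net gives

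$$
\sup_Q\Big|\mathbb P_ng-\int g\,d\nu\Big|\to_p0.
$$

Apply this to a countable convergence-determining family of such $g$, and pass to almost surely convergent subsequences. ∎

Lemmas 3–5 are deterministic statements about sequences with $d\to\infty$. They yield convergence in probability by the same subsequence argument. We will use the following fact. If $\mathcal W_n\to0$, $|g_d|\le CN^2$, and $g_d$ converges locally uniformly to a continuous $g$, then in any sequence of frames

$$
\mathbb P_ng_d(z)\to\int g\,d\nu . \tag{13}
$$

**Compactness from convexity.**

**Lemma 3.** *Suppose that $\mathcal W_n\to0$ and that $\theta=\theta_d\in\Theta$ satisfies $\liminf\mathbb P_nG_\theta\ge\int\psi\,d\nu$. Then $G_\theta\to\psi$ and $\nabla_zG_\theta\to\nabla_z\psi$ locally uniformly on $\mathbb R^{r+1}$.*

*Proof.* Write $G=G_\theta=R/2-\beta M/2+\text{constant}$. By (5), each $D_j$ is affine in $z$. Hence $G$ is convex on the convex set $\{z:\|y\|^2\le R\}$ and smooth in its interior. This interior eventually contains every compact set.

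*Step 1: a crude bound.* We have $M\ge R-\|y\|^2$, and both $\mathbb P_nR$ and $\mathbb P_n(R-\|y\|^2)$ equal $d\{1+o(1)\}$. By (3), for large $d$,

$$
\mathbb P_nG\le\frac d2\Big\{2-\frac\beta2+\log\beta+(m_{\max}-1)\log k\Big\}.
$$

The left side is bounded below, so $\beta\le C$. A second use of (3) gives $G\le R/2+Cd$ everywhere.

*Step 2: a dimension-free envelope.* We claim that

$$
G\le CN^2 . \tag{14}
$$

For $\|z\|\ge\sqrt d/5$, this follows from Step 1.

The density of $\gamma_d$ is the standard Gaussian density of $y$ times $\sqrt{2d}\,\chi(R-\|y\|^2)$, where $\chi$ is the $\chi^2_{d-r}$ density. The mode of $\chi$ is $d-r-2$, its maximum is at least $c/\sqrt d$, and $(\log\chi)''\ge-2/d$ on $[d/2,\infty)$. If $\|z\|\le\sqrt d/4$, then $R-\|y\|^2\ge d/2$ and

$$
\{R-\|y\|^2-(d-r-2)\}^2/d\le CN^2 .
$$

The density of $\gamma_d$ is therefore at least $e^{-CN^2}$ on this set.

Now let $\|z\|\le\sqrt d/5$, and let $\mathcal B$ be the unit ball about $z$. Convexity of $e^G$ and the identity $\int e^Gd\gamma_d=1$ give

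$$
e^{G(z)}\le\frac1{|\mathcal B|}\int_{\mathcal B}e^{G(z')}dz'\le e^{CN^2}.
$$

This proves (14).

*Step 3: the limit.* Suppose that $G(0)\to-\infty$ along a subsequence. Then $G(z)\le\{G(0)+G(2z)\}/2\to-\infty$ locally uniformly. Applying (13) to $\max(G,-T)$ for each $T$ gives $\mathbb P_nG\to-\infty$, a contradiction.

Thus $G(0)$ is bounded below. The inequality $G(z)\ge2G(0)-G(-z)$ shows that the functions $G$ are locally uniformly bounded. Every subsequence therefore has a further subsequence converging locally uniformly to a finite convex function $G_\infty$ (Rockafellar, 1970, Theorem 10.9).

Weak convergence of $\gamma_d$ gives $\int e^{G_\infty}d\gamma\le1$. Applying (13) to $\max(G,-T)$ and letting $T\to\infty$ gives $\int G_\infty d\nu\ge\int\psi\,d\nu$. Consequently,

$$
0\le\int(G_\infty-\psi)\,d\nu\le\int(e^{G_\infty-\psi}-1)\,d\nu\le0 .
$$

Equality forces $G_\infty=\psi$. Finally, when differentiable convex functions converge to a differentiable limit, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7). ∎

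**Rigidity.** It remains to exclude fitted centers that escape to infinity, vanishing weights, and fuzzifiers of the wrong order.

**Lemma 4.** *If $\theta=\theta_d\in\Theta$ and $\nabla_zG_\theta\to\nabla_z\psi$ locally uniformly, then $\|\theta-\theta_0\|\to0$ after relabeling.*

*Proof.* It suffices to prove this along a further subsequence of any subsequence. Work at $s=0$, and put

$$
A=\beta\sum_j\frac{Mu_j}{D_j},\qquad 
\omega_j=\frac{a_jD_j^{-1-1/t}}{\sum_la_lD_l^{-1-1/t}} .
$$

Since $\partial M/\partial D_j=Mu_j/D_j$, we have $\partial_sG=(1-A)/\epsilon$ and $\nabla_yG=A\sum_j\omega_jv_j$. Therefore

$$
A=1+o(\epsilon),\qquad \sum_j\omega_j(y)v_j\to\sum_j\rho_j(y)\mu_j . \tag{15}
$$

*Step 1: each $\omega_j$ is asymptotically proportional to a linear form in $\rho$.* Append a row of ones to $V$ and to $\mu$, obtaining $V_+$ and $\mu_+$. The matrix $\mu_+$ is injective, and $V_+\omega(y)\to\mu_+\rho(y)$.

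Choose $y^1,\dots,y^k$ so that $P=(\rho(y^1),\dots,\rho(y^k))$ is invertible, and put $P_d=(\omega(y^1),\dots,\omega(y^k))$. Then $V_+P_d\to\mu_+P$, which is injective. Hence $P_d$ is eventually invertible. Since $(V_+P_d)P_d^{-1}\omega(y)\to(\mu_+P)P^{-1}\rho(y)$, we also have $P_d^{-1}\omega(y)\to P^{-1}\rho(y)$. Equivalently,

$$
\omega(y)=P_dP^{-1}\{\rho(y)+o(1)\}.
$$

Let $\varrho_j>0$ be the norm of row $j$ of the bounded matrix $P_dP^{-1}$. Along a subsequence, $\varrho_j\to\varrho_j^\infty\ge0$, and the normalized row converges to a unit vector $b_j$. Thus

$$
\omega_j(y)/\varrho_j\to\langle b_j,\rho(y)\rangle . \tag{16}
$$

The limit is nonnegative on the whole simplex, so $b_j$ has nonnegative entries. The limit is then strictly positive for every $y$.

*Step 2: the possible forms.* We have $D_j(y)=D_j(0)(1-\langle y,\zeta_j\rangle)$, where $\zeta_j=2v_j/(d+\|v_j\|^2)$. However large $v_j$ is, $\|\zeta_j\|\le d^{-1/2}$. The mean value theorem gives, locally uniformly in $y$,

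$$
\log\frac{\omega_j(y)\,\omega_l(0)}{\omega_l(y)\,\omega_j(0)}=(1+1/t)\langle y,\zeta_j-\zeta_l\rangle\{1+o(1)\}. \tag{17}
$$

By (16), the left side converges for every $y$. Hence $(1+1/t)(\zeta_j-\zeta_l)$ converges to a vector $\xi_{jl}$, and $\log\{\langle b_j,\rho\rangle/\langle b_l,\rho\rangle\}$ is affine in $y$ with slope $\xi_{jl}$.

Parametrize $\rho_i\propto e^{q_i}$ by $q\in\mathbb R^k$. On $\mathbb R^{k-1}$, the point $y$ is an affine function of $q$. So there are $c>0$ and $g\in\mathbb R^k$ such that

$$
\sum_ib_{ji}e^{q_i}=c\,e^{\langle g,q\rangle}\sum_ib_{li}e^{q_i}\qquad\text{for all }q .
$$

Distinct exponentials are linearly independent, so

$$
\{e_i:b_{ji}>0\}=g+\{e_i:b_{li}>0\}.
$$

If $g=0$, then $b_j=b_l$. A nonzero $g$ can be written as $e_i-e_{i'}$ in at most one way, so in that case $b_j$ and $b_l$ are both coordinate vectors. It follows that either all the $b_j$ are equal or all are coordinate vectors.

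*Step 3: the forms are not all equal.* If they were, then every $\xi_{jl}$ would vanish. The analogue of (17) for $u$, with $1/t$ in place of $1+1/t$, would give $u_j(y)/u_j(0)\to1$ locally uniformly. Also $M(y)/M(0)\to1$, by monotonicity and homogeneity.

For $y$ on the line $\mathbb Re_1$, differentiation gives

$$
\partial_{y_1}^2G=\frac{\beta M}2\Big(1+\frac1t\Big)\sum_{j<l}
\frac{u_ju_l\,\langle e_1,\zeta_j-\zeta_l\rangle^2}{(1-\langle y,\zeta_j\rangle)^2(1-\langle y,\zeta_l\rangle)^2}.
$$

Each term is nonnegative and equals its value at $y=0$ times $1+o(1)$, locally uniformly. Integrating and passing to the limit shows that $\partial_{y_1}\psi$ is affine on this line. But $\partial_{y_1}\psi$ is bounded and strictly increasing, a contradiction.

*Step 4: identification.* We now have $b_j=e_{i(j)}$ for some map $i(\cdot)$. Since the $\omega_j$ sum to one, $\sum_j\varrho_j^\infty\rho_{i(j)}=1$ on the simplex. Hence $i(\cdot)$ is onto, so it is a permutation, and every $\varrho_j^\infty$ equals one. After relabeling, $\omega\to\rho$ and $P_d\to P$. It follows that $V\to\mu$.

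Now $\zeta_j=(2/d)\{\mu_j+o(1)\}$ and $\xi_{jl}=(\mu_j-\mu_l)/\lambda_0$. Thus $2(1+1/t)/d\to1/\lambda_0$, that is, $\lambda\to\lambda_0$.

Next, $\omega_j(0)\propto a_j(1+\|v_j\|^2/d)^{-1-1/t}$, and the second factor tends to $e^{-\|\mu_j\|^2/(2\lambda_0)}$. Comparison with $\rho_j(0)$ gives $a\to\alpha$.

At $z=0$, all the $D_j$, and hence $M$, equal $d+O(1)$. So $A=\beta\{1+O(1/d)\}$, and (15) gives $\kappa\to0$. ∎

**Consistency and existence in Theorem 1.** By (12) and (13), $\mathbb P_nG_{\theta_0}\to_p\int\psi\,d\nu$. Lemmas 2–4 therefore show that every sequence with $\ell_n(\tilde\theta)\ge\ell_n(\theta_0)-o_p(n)$ is consistent.

In particular, the whole set $\{\theta:\ell_n(\theta)\ge\ell_n(\theta_0)\}$ lies within $o_p(1)$ of the relabelings of $\theta_0$. With probability tending to one, this set is compact and interior to $\Theta$, so the maximum is attained. Uniqueness follows from Lemma 5 below.

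## C Proof for Rates and Asymptotic Normality

**Information.** Define $\mathcal I$ by $h^\top\mathcal Ih=\dot\kappa^2+\operatorname{Var}_p\dot\Psi$, with $\dot\Psi$ evaluated at the truth. Put $\Gamma=\mathbb E_p\rho\rho^\top$.

**Lemma 5.** *We have $\mathcal I=\mathcal I_0\oplus(\Gamma\otimes I_{d-k+1})$, where the second block acts on the $\dot v_j^\perp$. The matrices $\mathcal I_0$ and $\Gamma$ are positive definite and do not depend on $d$. If $\mathcal W_n\to0$ and $\|\theta-\theta_0\|\to0$, then*

$$
\|n^{-1}\nabla^2\ell_n(\theta)+\mathcal I\|_{\rm op}\to0.
$$

*Proof.* The orthogonal directions contribute $\sum_j\rho_j\langle x^\perp,\dot v_j^\perp\rangle$ to $\dot\Psi$. Under $p$, the vector $x^\perp$ is standard Gaussian and independent of the other coordinates. This gives the block form. The matrix $\Gamma$ is positive definite because $\rho$ ranges over $\mathcal S_k$.

A null direction of $\mathcal I_0$ has $\dot\kappa=0$. With $S=\sum_j\alpha_je^{\eta_j/\lambda_0}$, it also makes

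$$
\dot\Psi=\dot\lambda\log S+\sum_j\rho_j\big(\dot\eta_j+\lambda_0\dot a_j/\alpha_j-\dot\lambda\eta_j/\lambda_0\big)
$$

equal to a constant $c_0$ on $\mathbb R^{k-1}$.

Restrict to a line on which the $\eta_j$ have distinct slopes. If $\dot\lambda\ne0$, then $\log S$ extends meromorphically to $\mathbb C$. By Hadamard's factorization theorem, $S$ has a complex zero, since it has order one and is not a single exponential. There $S'/S$ has a nonzero residue, which is impossible for the derivative of a meromorphic function. Thus $\dot\lambda=0$, and

$$
\sum_j\alpha_je^{\eta_j/\lambda_0}\big\{\langle y-\mu_j,\dot v_j\rangle+\lambda_0\dot a_j/\alpha_j-c_0\big\}=0 .
$$

Distinct exponentials are independent over the polynomials, so every brace vanishes. Hence $\dot V=0$ and $\dot a\propto\alpha$. The constraint $\sum_j\dot a_j=0$ gives $\dot a=0$.

For the last claim, take any sequence of unit directions $h$, and pass to a subsequence along which their frame coordinates converge. By (6),

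$$
-n^{-1}\partial_h^2\ell_n(\theta)=\operatorname{Var}_\theta\dot J+\mathbb E_\theta\ddot J-\mathbb P_n\ddot J .
$$

By Lemma 1, $\dot J\to\dot\Psi-\dot\kappa s$ and $\ddot J\to\ddot\Psi$ locally uniformly, with envelopes $CN$ and $CN^2$. By (12) and (13), the last two terms cancel in the limit. The first converges to $\operatorname{Var}_\nu(\dot\Psi-\dot\kappa s)$, which is the limit of $h^\top\mathcal Ih$. ∎

The likelihood is thus strictly concave on a ball containing all matched maximizers. This completes the proof of Theorem 1.

**Score.** Let $S_n=n^{-1}\nabla\ell_n(\theta_0)$. Under Model M, the densities are only known to agree to order $d^{-1/2}$, but the bias of the score is smaller.

**Lemma 6.** *We have $\|\mathbb ES_n\|\le Cb_d$, and $\operatorname{Var}(h^\top S_n)\le C/n$ for all unit $h$.*

*Proof.* The score in direction $h$ is $\dot J-\mathbb E_{\theta_0}\dot J$, so the variance bound follows from (7). Under Model W, its mean is zero.

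Under Model M, put $B(y)=K_1-\mathbb E_pK_1$. Lemma 1 and the choice of $\kappa_0$ give

$$
J-\Psi=\epsilon sB+O_*(\epsilon^2),\qquad |J-\Psi|\le CN.
$$

Under $p$, we have $s=s'+\epsilon(\|y\|^2-r)/2$, where $s'$ is centered and independent of $y$. Hence $\mathbb E_p\{sg(y)\}=O(\epsilon)$ for polynomially bounded $g$. Since $\mathbb E_pB=0$, we also have $\mathbb E_p(s^2B)=O(\epsilon)$. It follows that

$$
\frac{f_{\theta_0}}p=\frac{e^{J-\Psi}}{\mathbb E_pe^{J-\Psi}}=1+\epsilon sB+O(\epsilon^2e^{CN}).
$$

Since $\dot J=\dot\Psi-\dot\kappa s+O_*(\epsilon)$, we conclude, uniformly in $h$, that

$$
\mathbb E_p\dot J-\mathbb E_{\theta_0}\dot J=-\epsilon\,\mathbb E_p\{sB(\dot\Psi-\dot\kappa s)\}+O(\epsilon^2)=O(\epsilon^2).\qquad\blacksquare
$$

**Completion of Theorem 2(i).** The parameter has dimension $O(d)$, so $\|S_n\|=O_p(\sqrt{d/n}+b_d)$. Integrate the Hessian along the segment from $\theta_0$ to $\hat\theta$ and use Lemma 5. This gives

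$$
\|\hat\theta-\theta_0-\mathcal I^{-1}S_n\|=o_p\big(\sqrt{d/n}+b_d\big). \tag{18}
$$

The parameter bound follows, since $\epsilon\kappa_0=O(b_d)$.

On the shell, integrating (9) and (10) along the same segment gives

$$
\|u(x;\hat\theta)-u(x;\theta_0)\|\le C\big\{\|\hat\theta-\theta_0\|+\|(\hat V-\mu)^\top x\|\big\}.
$$

By Lemma 2, the empirical mean square of the right side is $O_p(d/n+b_d^2)$. The fraction of observations off the shell is at most $8\,\mathbb P_ns^2/d=O_p(1/d)$. Memberships do not depend on $\kappa$, so Proposition 1(i) completes the proof. ∎

**Completion of Theorem 3.** Put $\delta_n=\sqrt{d/n}$. The assumptions give $b_d=o(\delta_n)$. The component of $S_n$ in the block $\mathcal I_0$ has fixed dimension, so it is $O_p(n^{-1/2}+b_d)=o_p(\delta_n)$.

The score for $v_j^\perp$ is $\beta(Mu_j/D_j)X^\perp$, because the normalizer contributes nothing by symmetry. By Lemma 1, each coordinate of this score differs from that of $\rho_jX^\perp$ by a variable with second moment $O(1/d)$. The difference is odd in $X^\perp$, hence centered. Its sample average therefore has norm $O_p(n^{-1/2})$.

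Equation (18) now becomes

$$
\hat V-\mu=\frac1n\sum_iX_i^\perp\rho(X_i)^\top\Gamma^{-1}+\Delta,\qquad
\|\Delta\|+\|\hat a-\alpha\|+|\hat\lambda-\lambda_0|=o_p(\delta_n). \tag{19}
$$

Set $\Delta=0$ on the event, of vanishing probability, that there is no unique matched MLE. Then $\Delta$ is symmetric in the observations and equivariant under orthogonal maps of $x^\perp$. Theorem 2(i) also gives $U^\top U/n\to_p\Gamma$ and $\hat\beta\to_p1$.

*Part (i).* The assumption on $e$ says that $\|e-e^\perp\|=O(d^{-1/2})$. Hence $\Delta^\top(e-e^\perp)=o_p(n^{-1/2})$. By rotational invariance,

$$
\mathbb E\big(\|\Delta^\top e^\perp\|^2\ \big|\ \|\Delta\|\big)\le\frac{\|\Delta\|^2}{d-k+1},
$$

so $\Delta^\top e^\perp=o_p(n^{-1/2})$ as well.

The vectors $\langle e,X_i^\perp\rangle\rho(X_i)$ are centered, have bounded fourth moments, and have covariance tending to $\Gamma$. Lyapunov's theorem gives $\sqrt n(\hat V-\mu)^\top e\Rightarrow\mathcal N(0,\Gamma^{-1})$. Slutsky's lemma proves (i).

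*Part (ii).* Take $i=1$. By exchangeability and Lemma 2, for each $c>0$,

$$
\Pr\big(\|\Delta^\top X_1\|>c\delta_n\big)\le\mathbb E\min\Big\{1,\frac{\mathbb P_n\|\Delta^\top X\|^2}{c^2\delta_n^2}\Big\}\to0 .
$$

The first summand in (19) contributes $O_p(d/n)=o_p(\delta_n)$ to $(\hat V-\mu)^\top X_1$. For the other summands, condition on $X_1$ and apply the central limit theorem above in the direction $X_1^\perp/\|X_1^\perp\|$. Since $\|X_1^\perp\|/\sqrt d\to_p1$,

$$
\delta_n^{-1}(\hat V-\mu)^\top X_1\Rightarrow\mathcal N(0,\Gamma^{-1}). \tag{20}
$$

Let $D_j$ and $\hat D_j$ be the squared distances from $X_1$ to $\mu_j$ and $\hat v_j$. By (19), both $\langle\mu_j,\hat v_j-\mu_j\rangle$ and $\|\hat v_j-\mu_j\|^2$ are $o_p(\delta_n)$. Since $D_j/d\to_p1$,

$$
-\frac d2\log\frac{\hat D_j}{D_j}=\langle X_1,\hat v_j-\mu_j\rangle+o_p(\delta_n).
$$

Also $d\log(D_j/D_l)=O_p(1)$. The membership formula (1) and (19) now give

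$$
\log\frac{\hat u_{1j}}{\hat u_{1l}}-\log\frac{u_j(X_1;\theta^*)}{u_l(X_1;\theta^*)}
=\frac{(e_j-e_l)^\top(\hat V-\mu)^\top X_1}{\lambda_0}+o_p(\delta_n).
$$

Together with (20), this proves (ii) under Model W. By (11), replacing $u(X_1;\theta^*)$ with $\rho(X_1)$ changes the log-odds by $O_p(d^{-1/2})$. This is $o_p(\delta_n)$ when $n=o(d^2)$, which proves (ii) under Model M. ∎

## D Proofs for the Lower Bounds and Initialization

**Proof of Theorem 2(ii).** Choose $e^{cd}$ unit vectors $e$ orthogonal to $\mathbb R^{k-1}$ with $|\langle e,e'\rangle|\le1/2$ for all distinct pairs. Independent uniform vectors have this property with positive probability.

For $0<\delta<1$, let $\mu^e$ be the image of $\mu$ under the isometry that sends $e_1$ to $\sqrt{1-\delta^2}\,e_1+\delta e$ and fixes $e_2,\dots,e_{k-1}$. The orthogonal part of $\mu_j^e$ is $\delta\mu_{j1}e$, and some $\mu_{j1}$ is nonzero. Distinct configurations are therefore at distance at least $c\delta$ under every labeling.

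Also $\|\mu^e-\mu\|\le C\delta$. Along the segment from $\mu^e$ to $\mu$, the second derivative of the log-density in a unit direction is at most $CN^2$ in absolute value. Under Model W, this follows from (6) and (7). Under Model M, it follows from $|\dot\Psi|\le CN$ and $|\ddot\Psi|\le CN^2$.

The score has mean zero, so the Kullback–Leibler divergence of the law at $\mu^e$ from the law at $\mu$ is at most $C\delta^2$. By Fano's inequality, every rule for identifying $e$ has worst-case error probability at least

$$
1-\frac{Cn\delta^2+\log2}{cd}.
$$

Take $\delta$ to be a small multiple of $\min(1,\sqrt{d/n})$. ∎

**Proof of Proposition 2.** For arbitrary centers, (5) gives

$$
\Big|\frac{D_j}{d+\|v_j\|^2}-1\Big|\le\frac{2\|z\|}{\sqrt d}.
$$

Let $\bar u$ be the membership vector at $z=0$. Since $1/t$ is bounded, $\|u-\bar u\|\le C\|z\|/\sqrt d$ when $\|z\|\le\sqrt d/4$. For larger $z$, the same bound is trivial. By Lemma 2, $\sup_Q\mathbb P_n\|z\|^2=O_p(1)$. ∎

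**Proof of Theorem 4.** There is $\delta'>0$ such that $\nabla^2\ell_n(\theta)$ is negative definite whenever $1/d$, $\mathcal W_n$, and $\|\theta-\theta_0\|$ are all at most $\delta'$. Otherwise, a sequence of counterexamples would contradict Lemma 5. Together with Lemma 2, this proves the first claim.

Gaussian integration by parts gives

$$
\operatorname{Cov}_pX=I_d+\mathbb E_p\nabla^2\psi+\operatorname{Cov}_p\nabla\psi .
$$

The added matrix is positive definite on $\mathbb R^{k-1}$ and vanishes on the orthogonal complement. Under Model W, the covariance differs from this by $o(1)$ in operator norm, by (12) and invariance.

In both models, $\mathbb EX\in\mathbb R^{k-1}$ and $\|\mathbb P_nX-\mathbb EX\|=O_p(\sqrt{d/n})$. By Lemma 2 and the eigenvalue gap, the projection onto the first $k-1$ principal components approaches the projection onto $\mathbb R^{k-1}$ in operator norm. Each $\mu_j$ is thus within $o_p(1)$ of the fitted affine space.

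The restricted parameter set therefore contains a point within $o_p(1)$ of $\theta_0$. By (12) and (13), $\mathbb P_nG_{\tilde\theta}\ge\int\psi\,d\nu-o_p(1)$. Lemmas 3 and 4 complete the proof. ∎

## E Related Literature

The dependence of FCM on dimension has been studied through stability calculations and experiments. Yu et al. (2004) characterize when the grand mean is a stable solution. Winkler et al. (2011) attribute the failure to distance concentration, of which Proposition 2 is a uniform version, and adapt $m$ to the dimension. Schwämmle and Jensen (2010) calibrate $m$ on randomized data. Tiwari and Rathore (2026) match a known overlap and report $m=1.1$ at $d=16$ and $m=1.02$ at $d=128$, close to $1+2/d$. Theorem 1 needs no knowledge of the overlap.

Roizman et al. (2019) obtain responsibilities proportional to a distance raised to the power $-d$ by giving each observation its own scale. Heller et al. (2008) and Glenn et al. (2015) construct Bayesian models of partial membership. Hur et al. (2026) build conformal sets for cluster labels, with coverage that depends on consistent and stable soft labels. The algebra in Proposition 1(ii) is the Hubbard–Stratonovich transformation for Curie–Weiss–Potts models (Ellis and Wang, 1990). Part (iii) is the classical restriction on the index of a binomial family (Jørgensen, 1987).

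The rate $\sqrt{d/n}$ is familiar for Gaussian mixtures with separated components; see Doss et al. (2023) for the general minimax theory. Our upper bound concerns the global WFCM likelihood with an unknown fuzzifier. Lemma 2 is in the spirit of the projection-pursuit results of Diaconis and Freedman (1984) and Bickel et al. (2018). Xu and Lange (2019) use concavity of the power mean to design clustering algorithms. Rotational invariance is used for coordinatewise inference in regression by El Karoui et al. (2013) and Sur and Candès (2019).
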